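# Reasoning Inside a Qiana Context Is EXPTIME-Complete Once Its Laws Apply to Subformulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiana is a first-order formalism whose contexts reason in a weak paraconsistent logic, consisting of conjunction elimination, disjunctive syllogism, and four Boolean laws. We study the complexity of propositional entailment in this logic. As printed, the laws apply only to whole formulas. Entailment is then polynomial, but too weak for Qiana's own example of paraconsistency. If the laws also apply to subformulas, entailment is coNP-complete for one belief, PSPACE-complete for two, and EXPTIME-complete for three or more. The last two lower bounds hold on instances where classical entailment is polynomial. Under this second reading, adding any set of classically valid one-premise rules either leaves entailment EXPTIME-hard, or makes every context that believes $t\land(t\lor\neg t)$ classical. Adding adjunction instead lowers the complexity to coNP and preserves paraconsistency.

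## 1 Introduction

Following McCarthy (1993), the formalism Qiana of Coumes, Paris, Schwarzentruber, and Suchanek (2025) uses a predicate *ist* to say that a formula holds in a context, such as the beliefs of an agent. Its axioms give each context a limited power of inference. A scene from Qiana's running example shows the limits:

> *Romeo believes that Juliet is asleep or dead. He believes that if she is asleep, she is in the tomb. He also believes that if she is dead, she is in the tomb. Does he believe that she is in the tomb?*

If these are three separate beliefs, he does not. If the two implications form a single belief, he can rewrite it as $\neg(\mathit{asleep}\lor\mathit{dead})\lor\mathit{tomb}$ and conclude. The difference arises because Qiana has no rule of *adjunction*, which would infer $\varphi\land\psi$ from $\varphi$ and $\psi$.

One may want three things from such a logic:

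1. **Rewriting:** its Boolean laws can be used inside a formula.
2. **Paraconsistency:** contradictory beliefs do not entail everything.
3. **Economy:** the limited reasoner is no harder to simulate than a classical one.

The printed axioms lack Rewriting, although the examples of Coumes et al. need it. We show that granting it has a high price, already for propositional beliefs.

- Entailment is coNP-complete for one belief, PSPACE-complete for two, and EXPTIME-complete for three or more (Theorem 2). It requires exponential time unconditionally, on instances where classical entailment is polynomial.
- One-premise rules cannot repair this. After adding any set of classically valid ones, either entailment remains EXPTIME-hard, or the unrelated belief $t\land(t\lor\neg t)$ makes every contradiction explode (Theorem 3).
- Adjunction does repair it. The resulting logic is paraconsistent and coNP-complete (Proposition 4).

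These results rest on an exact semantics: a context enforces pairwise consistency between the ways in which its beliefs can hold (Theorem 1).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the logic and its semantics, Section 5 its complexity, and Section 6 its extensions. Section 7 concludes. Two proofs are in the appendices.

## 2 Related Work

*Table 1. Propositional entailment. The last three rows are established here.*

| Logic | Adjunction | Disjunctive syllogism | Paraconsistent | Complexity |
|---|---|---|---|---|
| Classical logic | yes | yes | no | coNP-complete |
| First-degree entailment | yes | no | yes | in coNP |
| Analytic containment | yes | no | yes | in coNP |
| Exactly true logic | yes | yes | no | in coNP |
| Qiana, laws at the root | no | yes | yes | in P |
| Qiana, laws on subformulas | no | yes | yes | EXPTIME-complete |
| The latter with adjunction | yes | yes | yes | coNP-complete |

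Coumes et al. (2025) prove that Qiana is semi-decidable. We know of no earlier complexity result for the logic of its contexts.

Keeping disjunctive syllogism while rejecting the inference from $\varphi$ to $\varphi\lor\psi$ goes back to Parry (1933). Our states are those of first-degree entailment (Belnap 1977). Our relation $\le$ is Angell's analytic containment, as characterized by Fine (2016) and Ferguson (2016). Lemma 1 is known when the connectives are idempotent (see also Płonka 1967), which Qiana does not assume. Pietz and Rivieccio (2013) add disjunctive syllogism to first-degree entailment, obtaining exactly true logic. Přenosil (2023) describes its finite models by graphs, which resemble our compatibility relation. All these logics have adjunction.

Non-adjunctive belief appears in the local reasoning of Fagin and Halpern (1988), where belief is not closed under modus ponens either. Chen, Saffidine, and Schwering (2018) show that limited belief can be harder than classical belief. Their logic is PSPACE-complete when the number of permitted case splits is part of the input. Our lower bound is EXPTIME and concerns one fixed calculus.

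Pairwise consistency comes from database theory (Beeri et al. 1983). Arc consistency is P-complete (Kasif 1990), and resolution width is EXPTIME-complete when the width is part of the input (Berkholz 2012). These results suggest the hardness of Qiana's logic once Theorem 1 is available. Our reduction uses the standard technique of an automaton that detects invalid computations (Meyer and Stockmeyer 1972), combined with alternation (Chandra, Kozen, and Stockmeyer 1981).

## 3 Notations

Formulas are built from propositional atoms with $\land$ and $\neg$. As in Qiana, $\varphi\lor\psi$ abbreviates $\neg(\neg\varphi\land\neg\psi)$, and $\varphi\to\psi$ abbreviates $\neg\varphi\lor\psi$. The size $n$ of an input is its number of symbols, with each atom counting as one. Sets of beliefs $\Gamma$ are finite.

The complement of a literal $l$ is $\bar l$. The negation normal form (NNF) of $\varphi$ is obtained by pushing negations to the atoms, with $\lor$ treated as a connective. Its set of literals is $\mathrm{Lit}(\varphi)$. A formula is *mixed* if its NNF contains both $\land$ and $\lor$. Otherwise it is *flat*, and its NNF is a conjunction of literals or a *clause* (a disjunction of literals). A single literal counts as both.

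A *state* is any set of literals. We write $\sigma\Vdash\varphi$, and say that $\sigma$ *satisfies* $\varphi$, if the NNF of $\varphi$ is true when exactly the literals in $\sigma$ are true. Two states are *compatible* if no literal of one has its complement in the other. A state is *consistent* if it is compatible with itself. It *decides* an atom $p$ if it contains $p$ or $\neg p$. Induction on the NNF gives:

- **(F1)** Satisfaction of $\varphi$ is monotone in $\sigma$ and depends only on $\sigma\cap\mathrm{Lit}(\varphi)$. Moreover, $\mathrm{Lit}(\varphi)\Vdash\varphi$ and $\emptyset\nVdash\varphi$.
- **(F2)** If $\sigma\Vdash\varphi$ and $\tau\Vdash\neg\varphi$, then $\sigma$ and $\tau$ are incompatible.
- **(F3)** On consistent states that decide all atoms of $\varphi$, satisfaction of $\varphi$ is classical truth.

We write $\varphi\le\psi$ if $\mathrm{Lit}(\psi)\subseteq\mathrm{Lit}(\varphi)$ and every state satisfying $\varphi$ satisfies $\psi$.

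## 4 The Logic of a Context

### 4.1 Two Readings of the Axioms

Axioms A5 and A10 of Qiana close each context under two rules:

$$\frac{\varphi\land\psi}{\varphi}\ (\text{Sim})\qquad\qquad\frac{\varphi\lor\psi\qquad\neg\varphi}{\psi}\ (\text{DS})$$

In DS, $\varphi\lor\psi$ is the *major* premise and $\neg\varphi$ the *minor* premise. Axioms A6–A9 allow passage in both directions between the two sides of four laws:

$$x\land y\approx y\land x,\qquad \neg\neg x\approx x,$$
$$(x\land y)\land z\approx x\land(y\land z),\qquad (x\land y)\lor z\approx(x\lor z)\land(y\lor z).$$

The remaining context axiom, A11, instantiates quoted universal quantifiers. We leave Qiana's truth predicate aside.

**Definition 1.** In the *root reading*, $\Gamma\vdash_0\varphi$ means that $\varphi$ is derivable from $\Gamma$ by Sim, DS, and the four laws applied to whole formulas. In the *subformula reading*, written $\Gamma\vdash\varphi$, the laws may be applied to any subformula. From now on, $\approx$ denotes the congruence generated by the laws.

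In first-order terms, the subformula reading adds the axioms $\forall c,\vec x.\ \mathit{ist}(c,s)\leftrightarrow\mathit{ist}(c,s')$, where $s\approx s'$ are built from variables and the quoted connectives $\land,\neg$. We write $\underline\varphi$ for the quotation of $\varphi$.

**Proposition 1.** *In either reading, the context axioms and $\{\mathit{ist}(c,\underline\gamma):\gamma\in\Gamma\}$ entail $\mathit{ist}(c,\underline\varphi)$ if and only if $\varphi$ is derivable from $\Gamma$.*

*Proof.* Each derivation step is an instance of an axiom. Conversely, take the algebra of closed terms, and let *ist* hold in every context of exactly the quotations of derivable formulas. A11 holds vacuously. If a term built from variables and quoted $\land,\neg$ evaluates to a quoted propositional formula, so does each of its variables. Both sides of each law have the same variables. Hence the other axioms reduce to closure under the rules. ∎

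**Proposition 2.** *The relation $\Gamma\vdash_0\varphi$ is decidable in polynomial time.*

The proof is in Appendix B. However, the root reading is weaker than intended.

**Example 1.** In Section 6.2 of Coumes et al., Romeo's beliefs, instantiated to Juliet, are

$$\mathit{dead},\qquad \mathit{pulse},\qquad \mathit{pulse}\to\mathit{alive},\qquad\neg(\mathit{alive}\land\mathit{dead}).$$

He is said to believe $\neg\mathit{dead}$. In the root reading, the only consequences are these four formulas and $\mathit{alive}$, each preceded by an even number of negations. The last belief is not a disjunction, so DS cannot use it as a major premise. In the subformula reading it rewrites to $\neg\mathit{alive}\lor\neg\mathit{dead}$, and the conclusion follows.

Similarly, $p\lor q\nvdash_0 q\lor p$, although their Section 5.2 regards such laws as derivable. We therefore use the subformula reading from here on.

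The laws preserve literal sets and satisfaction. On NNFs, they amount to commutativity and associativity of both connectives, and distributivity of each over the other. Both sides of a distributive law are mixed, so the NNF of a flat formula can only be rearranged. Mixed formulas have many more consequences.

**Lemma 1.** *If $\varphi$ is mixed and $\varphi\le\psi$, then $\varphi\approx\psi\land\varphi$. In particular, $\varphi\vdash\psi$.*

The proof is in Appendix A.

### 4.2 Semantics

We first treat mixed beliefs. To accommodate flat ones later, we allow a set $\Delta$ of side clauses. We write $\Gamma\vdash^\Delta\varphi$ if $\varphi$ is derivable when formulas congruent to members of $\Delta$ may additionally serve as minor premises. A state *refutes* a clause if it contains the complements of all its literals.

**Definition 2.** Let $\Gamma=\{\gamma_1,\dots,\gamma_k\}$ consist of mixed formulas, and put $L_i=\mathrm{Lit}(\gamma_i)$. A *support* is a tuple $(X_1,\dots,X_k)$ such that:

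1. $X_i$ is a set of subsets of $L_i$ that satisfy $\gamma_i$, and $L_i\in X_i$;
2. every $\sigma\in X_i\setminus\{L_i\}$ refutes no clause of $\Delta$ and, for every $j$ (including $j=i$), is compatible with some member of $X_j$.

Supports are closed under componentwise union, so there is a greatest support $(S_1,\dots,S_k)$.

**Theorem 1.** *For mixed beliefs, $\Gamma\vdash^\Delta\varphi$ if and only if there is an $i$ such that $\mathrm{Lit}(\varphi)\subseteq L_i$ and every state in $S_i$ satisfies $\varphi$.*

*Proof.* **Soundness.** The condition holds for each $\gamma_i$, and is preserved by $\approx$ and Sim. Suppose it holds for $\varphi\lor\psi$ with index $i$, and $\neg\varphi$ is a minor premise. Then $\mathrm{Lit}(\psi)\subseteq L_i$, so $L_i\Vdash\psi$. Let $\sigma\in S_i\setminus\{L_i\}$. If the condition holds for $\neg\varphi$ with index $j$, then $\sigma$ is compatible with a state satisfying $\neg\varphi$, so $\sigma\nVdash\varphi$ by (F2). If $\neg\varphi$ is a side clause, then $\sigma$ does not refute it, so again $\sigma\nVdash\varphi$. In both cases $\sigma\Vdash\psi$.

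**Completeness.** Among the derivable mixed formulas $\gamma\le\gamma_i$ with literal set $L_i$, choose $\gamma_i^*$ with the fewest satisfying subsets of $L_i$. Let $X_i$ consist of $L_i$ and the minimal states satisfying $\gamma_i^*$. We claim that $(X_1,\dots,X_k)$ is a support.

Suppose $\sigma\in X_i\setminus\{L_i\}$ violates condition 2. Then $\sigma$ refutes a clause $D$ that is available as a minor premise. This is immediate if $\sigma$ refutes a side clause. Otherwise, $\sigma$ is incompatible with all of some $X_j$. Let $D$ be the disjunction of the literals of $L_j$ whose complements lie in $\sigma$. Every member of $X_j$ contains such a literal. Hence $\gamma_j^*\le D$, and Lemma 1 derives $D$.

Now put

$$\chi_0=\bigvee\Big\{\bigwedge\rho\ :\ \rho\subseteq L_i,\ \rho\Vdash\gamma_i^*,\ \rho\ne\sigma\Big\},\qquad\chi=\chi_0\land(\chi_0\lor\chi_0).$$

The disjunct for $\rho=L_i$ is present, so $\chi$ is a mixed formula with literal set $L_i$. We have $\gamma_i^*\le\neg D\lor\chi$, so Lemma 1 and DS derive $\chi$. But $\chi\le\gamma_i^*$, and $\sigma\nVdash\chi$ because $\sigma$ is minimal. This contradicts the choice of $\gamma_i^*$.

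Thus $X_i\subseteq S_i$. If $\varphi$ meets the condition with index $i$, then $\gamma_i^*\le\varphi$, and Lemma 1 derives $\varphi$. ∎

The exemption of $L_i$ in condition 2 explains paraconsistency. When all other states of a belief are eliminated, it yields exactly the formulas whose literals occur in it.

## 5 The Complexity of Entailment

### 5.1 Upper Bounds

**Proposition 3.** *The relation $\Gamma\vdash\varphi$ is decidable in time $2^{O(n)}$. It is in PSPACE for at most two beliefs, and in coNP for one.*

*Proof.* **Mixed beliefs.** Suppose that all beliefs are mixed, and that refutation of some side clause can be tested in polynomial time. A *node* is a pair $(i,\sigma)$ such that $\sigma\subseteq L_i$ satisfies $\gamma_i$, and either $\sigma=L_i$ or $\sigma$ refutes no side clause. Nodes $(i,L_i)$ are *terminal*. We compute the greatest support in time $2^{O(n)}$ by repeatedly deleting nonterminal nodes that lack a compatible node of some index.

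For $k=1$, a nonterminal node survives if and only if it is compatible with some node, since these two nodes and the terminal one form a support. So non-entailment is in NP.

For $k=2$, a nonterminal node $w_0$ survives if and only if, for each $j\in\{1,2\}$, there is a sequence of nodes $w_0,w_1,\dots$ such that:

- consecutive nodes are compatible, and $w_1$ has index $j$;
- $w_{s-1}$ and $w_{s+1}$ always have different indices;
- the sequence is infinite or ends in a terminal node.

Indeed, such sequences can be chosen step by step inside a support. Conversely, the two sequences and the terminal nodes form a support. A sequence can be guessed in polynomial space until it ends or repeats a pair of consecutive nodes. Savitch's theorem gives the PSPACE bound.

**Flat beliefs.** Let $U$ be a set of literals. Let $N_U$ consist, up to $\approx$, of the formulas obtained from a flat belief by deleting literal occurrences and leaving at least one. Any occurrence may be deleted from a conjunction. An occurrence of $l$ may be deleted from a clause only if $\bar l\in U$. Let $M_U$ be the set of consequences of the mixed beliefs, with the clauses of $N_U$ as side clauses. Membership in $N_U$ is polynomial. So is refutation of a side clause, since only the deletion-minimal clauses need testing.

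Start with $U=\emptyset$, and repeatedly replace $U$ by the set of literals that belong to $M_U\cup N_U$. The sets increase, so they stabilize within $n$ rounds. By induction, all formulas obtained are derivable from $\Gamma$.

The final set $M_U\cup N_U$ contains $\Gamma$ and is closed under $\approx$ and Sim. We check DS, with premises $\varphi\lor\psi$ and $\neg\varphi$ in this set.

- If the major premise is in $N_U$, it is a clause. Sim applied to $\neg\varphi$ shows that the complements of the literals of $\varphi$ are in $U$. Hence $\psi\in N_U$.
- If the major premise is in $M_U$, the only case not covered by the definition of $M_U$ is that $\neg\varphi\in N_U$ is a conjunction of literals. Each of them is a side clause, so the literals of $\varphi$ can be removed one at a time.

Thus $M_U\cup N_U$ is the set of all consequences. Computing $U$ takes polynomially many tests of the kinds above, which preserves the exponential-time and PSPACE bounds. A single belief is either mixed, and needs no iteration, or flat, and is handled in polynomial time. ∎

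### 5.2 Safe Trees

Let $m\in\{1,2\}$. Let $\mathcal A$ be a nondeterministic finite automaton over $\Sigma\times\{1,\dots,m\}$, with state set $Q$, initial state $q_0$, and one final state $q_f\ne q_0$. By adding loops to dead ends, we assume that every $q\neq q_f$ has an outgoing transition.

A *tree* is a finite complete $m$-ary tree labeled by $\Sigma$. It is either empty, of height 0, or of the form $\lambda=a(\lambda_1,\dots,\lambda_m)$ with subtrees of equal height. Put $K(\lambda)=\{q_f\}$ for the empty tree, and otherwise

$$K(\lambda)=\{q_f\}\cup\{q:\ q\xrightarrow{(a,d)}r\text{ for some }d\text{ and some }r\in K(\lambda_d)\}.$$

A *trace* of $\lambda$ is a sequence of pairs (label, direction taken) along a path from the root. Thus $q\in K(\lambda)$ if and only if some trace is accepted from $q$. The tree is *safe* if $q_0\notin K(\lambda)$.

**Lemma 2.** *Fix a linear-space alternating Turing machine $M$ all of whose computations halt. From an input $w$, one can compute in polynomial time an automaton with $m=2$, a fixed alphabet, and $O(|w|)$ states and transitions, such that $M$ accepts $w$ if and only if there are safe trees of every height. If $M$ is deterministic, one can take $m=1$, and there is a safe tree of height $h$ whenever $M$ runs for more than $h$ steps.*

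*Proof.* Encode configurations as words of length $N=O(|w|)$. Give each configuration $C$ successors $C^{e,d}$ for $e\in\{1,2\}$ and $d\le m$. Existential moves depend on $e$, universal moves depend on $d$, and halting configurations repeat. Each symbol of $C^{e,d}$ is determined by $e$, $d$, and three adjacent symbols of $C$.

Let $\Sigma$ contain the configuration symbols and two separators $\#_1,\#_2$. A trace is *correct* if it contains no rejecting state and its labels form a prefix of a word

$$C_0\,\#_{e_1}\,C_1\,\#_{e_2}\cdots$$

Here $C_0$ is initial, $C_i=C_{i-1}^{e_i,d_i}$, and $d_i$ is the direction taken at the $i$-th separator.

The automaton accepts on finding a rejecting state or an error among the first $N+1$ labels. It can also guess a position, store the three labels around it and the next pair $(e,d)$, and accept if the label $N+1$ positions later is wrong. This needs $O(N)$ states and transitions. No correct trace is accepted, and every incorrect trace has an accepted prefix. So a tree is safe if and only if all its traces are correct.

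If $M$ accepts, a winning existential strategy labels safe trees of every height. Otherwise, choosing directions by a winning universal strategy reaches an incorrect trace in every sufficiently high tree. The last assertion follows by writing down the start of the computation. ∎

### 5.3 From Automata to Beliefs

We use blocks of atoms $u$, $v$, $x^d$, $y^d$ for $d\le m$, each indexed by $Q$. Define

$$B_u=\bigvee_{a\in\Sigma}\Big(u_{q_f}\land\bigwedge_{q\xrightarrow{(a,d)}r}(y^d_r\to u_q)\Big),\qquad B_v=\bigwedge_{q}(u_q\to v_q),$$

$$B_x^d=\bigwedge_q(v_q\to x^d_q),\qquad B_y^d=\bigwedge_q(x^d_q\to y^d_q).$$

All these formulas are mixed. Let $\Gamma_{\mathcal A}$ be the set of these $2m+2$ beliefs. We also group them into $m+1$ beliefs:

$$\Gamma'_{\mathcal A}=\{B_u\land B_v\}\cup\{B_x^d\land B_y^d:\ d\le m\}.$$

The query is $u_{q_0}$. Its classical entailment is decidable in polynomial time: choose each disjunct of $B_u$ in turn, and test whether the implications lead from $u_{q_f}$ to $u_{q_0}$.

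**Lemma 3.** *If no tree of some height is safe, then $\Gamma_{\mathcal A}\vdash u_{q_0}$, and hence $\Gamma'_{\mathcal A}\vdash u_{q_0}$.*

*Proof.* For a block $z$ and a nonempty $J\subseteq Q$, put $z_J=\bigvee_{q\in J}z_q$. We show by induction on $h$ that if $J$ meets $K(\lambda)$ for every tree $\lambda$ of height $h$, then $\Gamma_{\mathcal A}\vdash u_J$. The lemma is the case $J=\{q_0\}$.

If $q_f\in J$, then $B_u\le u_J$, and Lemma 1 applies. This covers $h=0$.

Otherwise, let $J_{a,d}$ be the set of successors of $J$ under $(a,d)$. For every $a$, there is a direction $d(a)$ such that $J_a=J_{a,d(a)}$ meets $K(\lambda)$ for all trees of height $h-1$. If not, choose a counterexample $\lambda_d$ for each $d$. Then $J$ misses $K(a(\lambda_1,\dots,\lambda_m))$, a contradiction.

By induction, $u_{J_a}$ is derivable. Since $B_v\le\neg u_{J_a}\lor v_{J_a}$, Lemma 1 and DS give $v_{J_a}$. In the same way we obtain $x^{d(a)}_{J_a}$ and then $y^{d(a)}_{J_a}$. Finally,

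$$B_u\ \le\ \Big(\bigvee_{a\in\Sigma}\neg y^{d(a)}_{J_a}\Big)\lor u_J.$$

All literals on the right occur in $B_u$. A state that satisfies the $a$-th disjunct of $B_u$, but contains no $u_q$ with $q\in J$, must contain $\neg y_r^{d(a)}$ for every $r\in J_a$. This proves the inequality. Lemma 1 and $|\Sigma|$ applications of DS now give $u_J$. ∎

The *depth* of a derivation is the largest number of applications of DS on a branch.

**Lemma 4.** *Let $\Gamma=\{\gamma_i\}_i$. For each $i$, let $X_i^0\supseteq X_i^1\supseteq\cdots$ be sets of states satisfying $\gamma_i$. Suppose that, for all $i,j,h$, every state in $X_i^{h+1}$ is compatible with some state in $X_j^h$. If $\varphi$ has a derivation of depth at most $h$, then for some $i$ all states in $X_i^h$ satisfy $\varphi$.*

*Proof.* We use induction on the derivation. Only DS needs checking. Its premises $\varphi\lor\psi$ and $\neg\varphi$ hold throughout some $X_i^{h-1}$ and $X_j^{h-1}$. A state in $X_i^h$ satisfies $\varphi\lor\psi$ and is compatible with a state satisfying $\neg\varphi$. By (F2), it satisfies $\psi$. ∎

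**Lemma 5.** *If there is a safe tree of height greater than $h$, then $u_{q_0}$ has no derivation from $\Gamma'_{\mathcal A}$ of depth at most $h$.*

*Proof.* For a block $z$, put

$$P(z,\lambda)=\{z_q:q\in K(\lambda)\},\qquad N(z,\lambda)=\{\neg z_q:q\notin K(\lambda)\}.$$

These two states are compatible. For a nonempty tree $\lambda$, define

$$\sigma_u(\lambda)=P(u,\lambda)\cup\bigcup_d N(y^d,\lambda_d),\qquad \sigma_v(\lambda)=N(u,\lambda)\cup P(v,\lambda),$$

$$\sigma_x^d(\lambda)=N(v,\lambda)\cup P(x^d,\lambda),\qquad\sigma_y^d(\lambda)=N(x^d,\lambda)\cup P(y^d,\lambda).$$

They satisfy $B_u$, $B_v$, $B_x^d$, and $B_y^d$, respectively. For $B_u$, use the disjunct of the root label and the definition of $K$.

With $\lambda,\kappa$ ranging over the trees of height greater than $h$, let

$$X_0^h=\{\sigma_u(\lambda)\cup\sigma_v(\kappa)\},\qquad X_d^h=\{\sigma_x^d(\lambda)\cup\sigma_y^d(\kappa)\}.$$

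The table gives the compatible states that Lemma 4 requires. Here $\kappa^+=a(\kappa,\dots,\kappa)$ for an arbitrary label $a$.

| State | Partner in $X_0$ | Partner in $X_d$ |
|---|---|---|
| $\sigma_u(\lambda)\cup\sigma_v(\kappa)$ | $\sigma_u(\kappa)\cup\sigma_v(\lambda)$ | $\sigma_x^d(\kappa)\cup\sigma_y^d(\lambda_d)$ |
| $\sigma_x^d(\lambda)\cup\sigma_y^d(\kappa)$ | $\sigma_u(\kappa^+)\cup\sigma_v(\lambda)$ | $\sigma_x^d(\kappa)\cup\sigma_y^d(\lambda)$ |

In each entry, whenever a block occurs positively in one state and negatively in the other, both occurrences come from the same tree. Heights drop by at most one. States of $X_1$ and $X_2$ are always compatible, since they share only the block $v$, which is negative in both.

So Lemma 4 applies. For a safe $\lambda$ of height greater than $h$, the state $\sigma_u(\lambda)\cup\sigma_v(\lambda)\in X_0^h$ omits $u_{q_0}$. So does every state of each nonempty set $X_d^h$. ∎

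### 5.4 The Classification

**Theorem 2.** *In the subformula reading, propositional entailment from at most $k$ beliefs is coNP-complete for $k=1$, PSPACE-complete for $k=2$, and EXPTIME-complete for every $k\ge3$ and for unbounded $k$. Moreover:*

1. *The PSPACE and EXPTIME lower bounds hold for atomic queries, on instances whose classical entailment is decidable in polynomial time.*
2. *For some $\varepsilon>0$, no deterministic algorithm decides entailment from three beliefs in time $O(2^{\varepsilon n})$.*
3. *There are entailments from two beliefs all of whose derivations have depth $2^{\Omega(n)}$.*

*Proof.* The upper bounds are Proposition 3.

For $k=1$, let $\chi$ have atoms $p_1,\dots,p_r$, and let $g,g'$ be new atoms. Put

$$\gamma=\chi\land\bigwedge_i(p_i\lor\neg p_i)\land(g\lor g').$$

A classical model of $\chi$, together with $g'$, is a self-compatible state that satisfies $\gamma$ and omits $g$. In that case $\gamma\nvdash g$ by Theorem 1. Conversely, if two compatible states satisfy $\gamma$, then each contains exactly one of $p_i,\neg p_i$ for every $i$, so $\chi$ is satisfiable. Thus, if $\chi$ is unsatisfiable, the greatest support is $\{\mathrm{Lit}(\gamma)\}$ and $\gamma\vdash g$. This proves coNP-hardness.

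By Lemmas 2, 3, and 5, $M$ rejects $w$ if and only if $\Gamma'_{\mathcal A}\vdash u_{q_0}$. The instance has size $O(|w|)$. It has two beliefs for deterministic $M$ and three for alternating $M$. Deterministic linear space contains a PSPACE-complete language. Alternating linear space equals $\mathrm{DTIME}(2^{O(n)})$ (Chandra, Kozen, and Stockmeyer 1981), which contains an EXPTIME-complete language. A step counter makes all computations halt. This gives the hardness results and item 1.

The reduction has linear size, so item 2 follows from the time hierarchy theorem. For item 3, let $M$ count beyond $2^{|w|}$ and then reject, and apply the same three lemmas. ∎

## 6 Strengthening the Logic

### 6.1 One-Premise Rules

One might attribute the hardness to missing laws, such as idempotence or absorption. We now consider all such additions at once.

Let $\mathcal R$ be any set of rule schemas $\alpha/\beta$ in which $\beta$ is a classical consequence of $\alpha$. Let $\vdash_{\mathcal R}$ extend $\vdash$ by all their substitution instances. For nonempty contexts this also covers axiom schemas, since a tautology $\beta$ can be added as $p/\beta$ with $p$ new. Fix an atom $t$, and put $T=t\land(t\lor\neg t)$.

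**Theorem 3.** *For every such $\mathcal R$, at least one of the following holds.*

1. *The relation $\vdash_{\mathcal R}$ is EXPTIME-hard, already for six beliefs and an atomic query.*
2. *Whenever $T\in\Gamma$, the $\vdash_{\mathcal R}$-consequences of $\Gamma$ are exactly its classical consequences.*

*In particular, if $T,p,\neg p\nvdash_{\mathcal R}q$, then $\vdash_{\mathcal R}$ is EXPTIME-hard.*

*Proof.* Call $\alpha/\beta$ *strong* if every consistent state satisfying $\alpha$ satisfies $\beta$. Call it *weak* if $\alpha$ is classically unsatisfiable or every atom of $\beta$ occurs in $\alpha$. These correspond to validity in strong and weak Kleene logic.

For a substitution $\theta$ and a state $\sigma$, put $\sigma^\theta=\{l:\sigma\Vdash\theta(l)\}$. Then $\sigma\Vdash\theta(\varphi)$ if and only if $\sigma^\theta\Vdash\varphi$. By (F2), $\sigma^\theta$ is consistent whenever $\sigma$ is. Hence instances of strong rules are strong. Instances of weak rules are clearly weak.

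**Case 1: all rules are strong, or all rules are weak.** We use the six beliefs $\Gamma_{\mathcal A}$ for $m=2$. By Lemmas 2 and 3, it suffices to show that $\Gamma_{\mathcal A}\nvdash_{\mathcal R}u_{q_0}$ when there are safe trees of every height.

In the states $\sigma_u,\sigma_v,\sigma_x^d,\sigma_y^d$, replace each part $P(z,\kappa)$ or $N(z,\kappa)$ by $P(z,\kappa)\cup N(z,\kappa)$. The resulting states are consistent, satisfy their respective beliefs, and decide all their atoms. For each belief, let $X^h$ consist of its states for the trees of height greater than $h$.

These families meet the hypothesis of Lemma 4. Every state is compatible with itself. Two different beliefs share at most one block $z$. If they share one, a state at level $h+1$ restricts on it to $P(z,\kappa)\cup N(z,\kappa)$, with $\kappa$ of height greater than $h$. The other belief has a state at level $h$ with the same restriction, built from $\kappa$ or $\kappa^+$.

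If all rules are strong, they preserve satisfaction at these states, so the induction of Lemma 4 extends to $\vdash_{\mathcal R}$. If all rules are weak, run that induction with the property "$\sigma$ satisfies $\varphi$ and decides all its atoms". Weak rules preserve this property by (F3). The original rules introduce no atom absent from their only or major premise, so their cases are unchanged.

Each family has a state, built from a safe tree, that omits $u_{q_0}$. Hence $u_{q_0}$ has no derivation of any depth, and item 1 holds.

**Case 2: some rule is not weak, and some rule is not strong.** Let $p\ne t$ be an atom, and put

$$T'=t\land(t\lor\neg t\lor p\lor\neg p).$$

A state satisfies $T$, or equally $T'$, exactly when it contains $t$. It satisfies $\neg T'$ exactly when it contains $\neg t$. Both $T'$ and $\neg T'$ are mixed and have the literal set $\{t,\neg t,p,\neg p\}$.

*Step 1: $T\vdash_{\mathcal R}T'$.* Take a rule $\alpha/\beta$ that is not weak, and a classical model of $\alpha$. Let $\theta$ send the true atoms of $\alpha$ to $t$, its false atoms to $\neg t$, and all other atoms to $T'$. Then $T\le\theta(\alpha)$, so $\theta(\beta)$ is derivable. This formula contains $T'$, so it is mixed and has all four literals. Every state satisfying it contains $t$ or $\neg t$. Hence $\theta(\beta)\le\neg t\lor T'$. Since $T\vdash t$, DS gives $T'$.

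*Step 2: $T\vdash_{\mathcal R}p\lor\neg p$.* Take a rule $\alpha/\beta$ and a consistent $\sigma$ that satisfies $\alpha$ but not $\beta$. Let $\theta$ send an atom $a$ to $t$ if $a\in\sigma$, to $\neg t$ if $\neg a\in\sigma$, and to $p\land(p\lor p)$ otherwise. Then $\{t\}^\theta=\sigma$, so $\{t\}$ satisfies $\theta(\alpha)$ but not $\theta(\beta)$. Thus $T'\le\theta(\alpha)$, and $\theta(\beta)$ is derivable.

By (F1), (F3), and classical validity, both $\{t,p\}$ and $\{t,\neg p\}$ satisfy $\theta(\beta)$. So $p$ and $\neg p$ are literals of $\theta(\beta)$, which is therefore mixed. Let $D$ be the disjunction of its literals other than $t$. Since $\{t\}\nVdash\theta(\beta)$, we have $\theta(\beta)\le D$. The clause $D$ is $p\lor\neg p$ or $\neg t\lor p\lor\neg p$. In the latter case, DS removes $\neg t$.

*Step 3: classical logic.* Substituting for $p$ in Step 2 gives $T\vdash_{\mathcal R}\chi\lor\neg\chi$ for every $\chi$. Suppose $T\in\Gamma=\{\gamma_1,\dots,\gamma_k\}$ and $\Gamma$ classically entails $\varphi$. Let $p_1,\dots,p_r$, with $r\ge2$, include all their atoms. Put $e_i=p_i\lor\neg p_i$ and $E=\bigwedge_ie_i$. We can derive each $e_i$, and also

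$$E\lor\neg E\ \approx\ \neg e_1\lor\dots\lor\neg e_r\lor E.$$

Repeated DS gives the mixed formula $E$. Every state satisfying $E$ includes a consistent state deciding all the $p_i$. Hence $E\le\neg\gamma_1\lor\dots\lor\neg\gamma_k\lor\varphi$, since the right side is a tautology. Lemma 1 and DS give $\varphi$. All rules are classically sound, so item 2 holds. ∎

For example, Coumes et al. offer $\varphi/\varphi\lor\psi$ as an optional rule that restores explosion. It is strong, so Case 1 shows that entailment remains EXPTIME-hard with it.

### 6.2 Adjunction

**Proposition 4.** *In the subformula reading with adjunction, entailment is coNP-complete. Every consequence of $\Gamma$ uses only literals of $\Gamma$, so the logic is paraconsistent.*

*Proof.* No rule introduces a new literal. If no belief has $\lor$ in its NNF, the consequences are just the conjunctions of literals of $\Gamma$, up to $\approx$. Otherwise, $\gamma=(\bigwedge\Gamma)\land(\bigwedge\Gamma)$ is mixed. By Theorem 1, its $\vdash$-consequences are closed under adjunction. They include $\Gamma$, and $\gamma$ follows from $\Gamma$ by adjunction. So they are exactly the consequences of $\Gamma$ with adjunction. Both bounds now follow from the case $k=1$ of Theorem 2, whose hard instances are mixed. ∎

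## 7 Conclusion

The context axioms of Qiana, read literally, give a polynomial propositional logic that misses intended inferences. Letting its laws act on subformulas turns it into pairwise consistency over exponentially many states, and three beliefs then suffice for EXPTIME-completeness. Classically valid one-premise rules cannot remove this cost without the collapse described in Theorem 3. Adjunction brings entailment down to coNP while keeping contradictions contained.

Our lower bounds require the subformula reading. The complexity of the systems between the two readings, such as the one with all dual laws available at the root, remains open.

## References

- C. Beeri, R. Fagin, D. Maier, M. Yannakakis (1983). On the desirability of acyclic database schemes. *J. ACM* 30.
- N. Belnap (1977). A useful four-valued logic. In *Modern Uses of Multiple-Valued Logic*.
- C. Berkholz (2012). On the complexity of finding narrow proofs. *FOCS*.
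- A. Chandra, D. Kozen, L. Stockmeyer (1981). Alternation. *J. ACM* 28.
- Y. Chen, A. Saffidine, C. Schwering (2018). The complexity of limited belief reasoning: the quantifier-free case. *IJCAI*. arXiv:1805.02912.
- S. Coumes, P.-H. Paris, F. Schwarzentruber, F. Suchanek (2025). Qiana: a first-order formalism to quantify over contexts and formulas with temporality. *JAIR* 84, Article 32. arXiv:2604.01952.
- R. Fagin, J. Halpern (1988). Belief, awareness, and limited reasoning. *Artificial Intelligence* 34.
- T. Ferguson (2016). Faulty Belnap computers and subsystems of FDE. *J. Logic and Computation* 26.
- K. Fine (2016). Angellic content. *J. Philosophical Logic* 45.
- S. Kasif (1990). On the parallel complexity of discrete relaxation in constraint satisfaction networks. *Artificial Intelligence* 45.
- J. McCarthy (1993). Notes on formalizing context. *IJCAI*.
- A. Meyer, L. Stockmeyer (1972). The equivalence problem for regular expressions with squaring requires exponential space. *SWAT*.
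- W. T. Parry (1933). Ein Axiomensystem für eine neue Art von Implikation (analytische Implikation). *Ergebnisse eines mathematischen Kolloquiums* 4.
- A. Pietz, U. Rivieccio (2013). Nothing but the truth. *J. Philosophical Logic* 42.
- J. Płonka (1967). On distributive quasi-lattices. *Fundamenta Mathematicae* 60.
- A. Přenosil (2023). The lattice of super-Belnap logics. *Review of Symbolic Logic* 16. arXiv:2111.09818.

## A Proof of Lemma 1

We compute with NNFs modulo $\approx$, writing $\lor$ as a sum and $\land$ as a product. Both operations are commutative and associative, and each distributes over the other. Hence the dual of a valid identity is valid. Distributivity gives

$$x^a+y^b=(x+y)^{ab}\qquad(a,b\ge1).$$

**Powers of $x+x$.** Let $u=x+x$. Then $xu=x^2+x^2=u^4$ and $u^2=x^2+x$. Therefore

$$u^5=xu^2=x^3+x^2=u^6.$$

So, for every $x$, the powers $(x+x)^a$ agree for all $a\ge5$. Next,

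$$u^2=xu+xu=u^4+u^4=(u+u)^{16},$$

whence $u^4=(u+u)^{32}=u^2$. It follows that $u^2=u^4=u^6=u^5=u^3$, and that $xu=u^2$.

**Powers of sums.** Let $s=x+y$, $u=s+s$, and $w=(s+x)(s+y)$. Distributing gives

$$s^2=sx+sy=suw=u^2w.$$

Hence $s^3=su^2w=u^3w=s^2$.

**Mixed elements are idempotent.** A mixed element $f$ expands into a sum of at least two monomials, one of degree at least two. So we can write

$$f=x+yz=(x+y)(x+z)=x^2+(xy+xz+yz)=s^2,$$

where $s=x+(xy+xz+yz)$. Thus $f^2=s^4=s^2=f$. Dually, $f+f=f$.

**Reduction to the idempotent case.** Put $e(x)=x(x+x)=x^2+x^2$. By the first step, $e(x)=x+x^2$, so $e$ is self-dual. By the second step,

$$e(x)+e(y)=(x+y)^4+(x+y)^4=(x+y)^2+(x+y)^2=e(x+y).$$

Dually, $e(x)e(y)=e(xy)$. So $e$ is a homomorphism into the subalgebra of mixed elements, and it fixes each of them. Both $\varphi$ and $\psi\varphi$ are mixed. To prove them equal, we may therefore replace each literal $l$ by $e(l)$ and use both idempotent laws freely.

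**The idempotent case.** Expand $\varphi$ and $\psi$ into products of clauses, viewed as sets of literals. If $C$ and $D$ are clauses of $\varphi$ and $l\in D$, then

$$CD=C(l+D)=Cl+CD=C\,(C+D)\,(C+l)\,D.$$

So the clause $C+l$ can be added to $\varphi$ without changing it. By repetition, the same holds for every clause $E$ with $C\subseteq E\subseteq\mathrm{Lit}(\varphi)$.

Every clause $E$ of $\psi$ has this form. Indeed, $E\subseteq\mathrm{Lit}(\psi)\subseteq\mathrm{Lit}(\varphi)$. The state consisting of all literals outside $E$ does not satisfy $\psi$, so it does not satisfy $\varphi$. Hence some clause $C$ of $\varphi$ is included in $E$. We conclude that $\varphi=\psi\varphi$. ∎

## B Proof of Proposition 2

Write $\chi\leadsto\psi$ if $\psi$ is obtained from $\chi$ by Sim and by commutativity and associativity at the root. The *leaves* of $\chi$ are its maximal subformulas that are not conjunctions.

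**Deciding $\leadsto$.** Suppressing the root of a conjunction gives an unrooted plane tree with one marked oriented edge. Commutativity reverses this edge, and associativity moves the mark to an adjacent edge. Together they reach every oriented edge. Sim discards one side of the marked edge. Hence $\chi\leadsto\psi$ if and only if $\psi$ results from deleting leaves in one of the linearly many rerootings $\chi'$ of $\chi$.

This can be tested by dynamic programming. The formula $\psi$ results from $\chi'$ exactly when $\psi=\chi'$, or $\chi'=\chi_1\land\chi_2$ and one of the following holds:

- $\psi$ results from $\chi_1$ or from $\chi_2$;
- $\psi=\psi_1\land\psi_2$, with each $\psi_i$ resulting from $\chi_i$.

**A polynomial closure.** Let $\mathit{Sub}$ be the set of subformulas of $\Gamma$. Let $\mathcal B$ consist of

$$x,\quad\neg x,\quad\neg(x\land y),\quad x\lor z,\quad(x\land y)\lor z,\quad(x\lor z)\land(y\lor z)$$

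for $x,y,z\in\mathit{Sub}$. Inspection of these forms shows:

- **(a)** $\mathcal B$ is closed under taking leaves and under removing a leading double negation.
- **(b)** If $\varphi\lor\psi\in\mathcal B$, then $\psi\in\mathit{Sub}$, and $\varphi$ is in $\mathit{Sub}$ or is a conjunction of two members of $\mathit{Sub}$. In particular, $\neg\varphi\in\mathcal B$.
- **(c)** If $\varphi\lor\psi$ is a leaf of a conjunction in $\mathcal B$, then $\varphi,\psi\in\mathit{Sub}$.

Let $\mathcal C$ be the closure of $\Gamma$, within $\mathcal B$, under $\leadsto$ and the rules of $\vdash_0$. It is computable in polynomial time. Let $\mathcal C'$ consist of all $\neg^{2r}\psi$ with $r\ge0$ and $\chi\leadsto\psi$ for some $\chi\in\mathcal C$. Membership in $\mathcal C'$ is polynomial, and all its members are derivable.

By (a), $\mathcal C'\cap\mathcal B=\mathcal C$, every disjunction in $\mathcal C'$ lies in $\mathcal C$, and $\mathcal C'$ is closed under both directions of double negation. It is closed under Sim, commutativity, and associativity by definition.

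It remains to consider DS and distributivity, applied to premises in $\mathcal C'$. For DS and left-to-right distributivity, (b) puts all premises and the conclusion in $\mathcal B$. For right-to-left distributivity, (c) does so. The conclusion is therefore in $\mathcal C$. Hence $\mathcal C'$ is exactly the set of $\vdash_0$-consequences of $\Gamma$. ∎
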